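# Tuck's incompressibility function: negative values for the smoothed zeta function

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the Riemann hypothesis, Tuck's function $Q=D'^2/(D'^2-DD'')$ is never negative when $D$ is Riemann's $\Xi$ function. We prove, unconditionally, that this positivity fails after any Gaussian smoothing. If $\Xi$ or Hardy's function $Z$ is convolved with a Gaussian of bounded width $\sigma$, and $\sigma\log T$ exceeds a large constant, then $Q<0$ on a subset of $[T,2T]$ of measure at least $T(\sigma\log T)^{-B}$, with $B$ absolute. Thus the de Bruijn–Newman function $H_t$ violates the Laguerre inequality for every $t<0$, which strengthens the theorem of Rodgers and Tao that it has non-real zeros. The reason is that the smoothed function is in places close to a rescaled $\cosh$, and in others to a rescaled $\sinh$. On the Riemann hypothesis, the negative values for the smoothed $\Xi$ occupy a fraction $O(\sigma\log T)$ of $[T,2T]$, so $1/\log T$ is then the exact order of the width needed to give them positive probability.

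## 1. Introduction

If $D$ is entire and real on the real axis, its modulus has the expansion

$$|D(x+iy)|^2=\sum_{n\ge0}\mathcal L_n[D](x)\,y^{2n},\qquad \mathcal L_1[D]=D'^2-DD''. \tag{1.1}$$

When $D$ has order less than two and only real zeros, all the coefficients are non-negative. These are the Laguerre inequalities [1]. The first of them governs the sign of Tuck's function

$$Q(x)=\frac{D'^2(x)}{D'^2(x)-D(x)D''(x)}. \tag{1.2}$$

Berry and Shukla [2] report that Tuck, computing $Q$ for the zeta function up to height $3\times10^7$, found only values between $0$ and about $2.86$. They explained the rarity of large values by random-matrix theory, and the matrix average they introduced was later analysed in [3, 4]. They also showed that Gaussian random functions behave differently, with $Q<0$ on a positive fraction of the line.

Here we ask how much margin there is in the positivity that Tuck observed. Let $D$ be any one of the following three real forms of the zeta function:

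- Hardy's function $Z(x)$;
- Tuck's normalization $x^{1/4}e^{\pi x/4}|\Gamma(\frac14+\frac12ix)|Z(x)$, extended evenly to $x<0$;
- Riemann's function $\Xi(x)=-\frac12(x^2+\frac14)\pi^{-1/4}|\Gamma(\frac14+\frac12ix)|Z(x)$.

We write $Q_\sigma$ for Tuck's function of the entire function

$$D_\sigma(z)=\frac1{\sigma\sqrt{2\pi}}\int_{-\infty}^\infty D(y)\exp\Big(-\frac{(y-z)^2}{2\sigma^2}\Big)dy. \tag{1.3}$$

At height $T$, the number of zeros covered by the smoothing is proportional to

$$\ell=\sigma\log T. \tag{1.4}$$

Two elementary examples describe what happens:

$$D=\cosh x,\quad Q=-\sinh^2x;\qquad\qquad D=\sinh x,\quad Q=\cosh^2x. \tag{1.5}$$

They are the hyperbolic counterparts of the example $D=\sin\pi x$ in [2]. Our main result is that both occur locally in $D_\sigma$.

**Theorem 1.** *For every $r\ge1$ there are constants $K,B>0$, and for every $\sigma_0>0$ a constant $\ell_0=\ell_0(r,\sigma_0)$, with the following property. Let $0<\sigma\le\sigma_0$ and $\ell\ge\ell_0$, and let $f$ be either $\cosh$ or $\sinh$. Then the set of $x\in[T,2T]$ for which*

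$$\max_{|z|\le r}\Big|\,c\,D_\sigma\Big(x+\frac{\sigma z}{\sqrt{K\log\ell}}\Big)-f(z)\Big|<\frac1r\quad\text{for some real }c \tag{1.6}$$

*has measure at least $T\ell^{-B}$.*

**Corollary 2.** *Fix a non-empty open interval $I$ disjoint from $[0,1]$, and integers $n\ge1$, $j\ge0$. There is $B=B(I,n,j)$ such that, for $0<\sigma\le\sigma_0$ and $\ell\ge\ell_0(I,n,j,\sigma_0)$, each of the conditions*

$$Q_\sigma(x)\in I,\qquad\qquad \mathcal L_n[D_\sigma^{(j)}](x)<0 \tag{1.7}$$

*holds on a subset of $[T,2T]$ of measure at least $T\ell^{-B}$.*

Neither statement assumes any unproved hypothesis. With $\ell$ a large constant, they show that smoothing over a bounded number of mean spacings makes $Q$ negative with positive probability. On the Riemann hypothesis this scale cannot be reduced.

**Theorem 3.** *Assume the Riemann hypothesis. For $\sigma>0$ and $T\ge2$, the set of $x\in[T,2T]$ with $\mathcal L_1[\Xi_\sigma](x)\le0$ has measure $O(\ell T)$.*

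The functions $\Xi_\sigma$ belong to the family $H_t$ of de Bruijn [5] and Newman [6]. In the normalization of [7],

$$\Xi_\sigma(z)=8H_t(2z),\qquad t=-2\sigma^2. \tag{1.8}$$

Corollary 2 therefore shows that *for every $t<0$, the inequality $H_t'^2\ge H_tH_t''$ fails at arbitrarily large real points*. For $-1\le t<0$ it fails somewhere below $\exp(C|t|^{-1/2})$, with $C$ absolute. On the Riemann hypothesis $H_t$ has only real zeros for $t\ge0$, so the inequality then holds on the whole line exactly when $t\ge0$.

The closest earlier result is Newman's conjecture that $H_t$ has non-real zeros for every $t<0$. Rodgers and Tao [7] proved it by contradiction. Dobner [8] then constructed such zeros, at a distance of order $|t|\log T$ from the axis, and noted that his approximation is not accurate at bounded distance. Before this, Csordas, Ruttan and Varga [9] had detected non-real zeros for a particular negative $t$ by numerically violating the Laguerre inequality. A collision of two real zeros, of the kind produced by Lehmer pairs [10], also gives a violation for nearby $t$. We know of no earlier result giving a violation for each prescribed $t<0$.

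Such a violation does not follow from the existence of complex zeros, as Berry and Shukla point out. Nor does it follow from their abundance. For example,

$$D(x)=(n^2+2+\cos nx)\sin x \tag{1.9}$$

has a proportion $n/(n+1)$ of its zeros off the axis, but $-(\log|D|)''\ge\csc^2x-n^2/(n^2+1)>0$, so $Q$ is never negative. One has to work on the real axis itself.

We do so with the resonance method [11]. A weight selects heights $x$ for which $Z$ has two tall narrow peaks, at $x\pm b$. Smoothing turns these into two Gaussians. Where the Gaussians have equal size, their sum resembles $\cosh$ or $\sinh$, according as their amplitudes have the same or opposite signs. The difficulty is to control these signs, because each amplitude is the integral of a rapidly oscillating function. For this we superpose two Dirichlet polynomials slightly longer than $T^{1/2}$, and choose their relative phase.

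Section 2 defines the weights, and section 3 estimates the associated Euler products. In section 4 we bound the two amplitudes and calculate their correlation. Section 5 shows that suitable heights are frequent, and section 6 completes the proofs of Theorem 1 and Corollary 2. Theorem 3 is proved in section 7. Two mean values are derived in the appendices.

## 2. Weighted averaging

Fix $K\ge1$, to be chosen in section 6, and put

$$\begin{gathered}L=\log T,\qquad \eta=\tfrac1{100},\qquad a=\sqrt{K\log\ell},\qquad b=a\sigma,\qquad h=\ell^{2\eta}/L,\\ \log X=L\ell^{-\eta},\qquad \log Y=L\ell^{-\eta-1/2},\qquad k=1000K,\qquad J=1000.\end{gathered} \tag{2.1}$$

In sections 2–6, $o(1)$ refers to $\ell\to\infty$, uniformly for $\sigma\le\sigma_0$. Implied constants may depend on $K$, $r$ and $\sigma_0$, but the exponents called $C$ depend only on $K$. A quantity is *negligible* if it is $O(\ell^{-n})$ for every fixed $n$. Since $L\ge\ell/\sigma_0$, this includes anything that decays faster than every power of $L$.

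The average is

$$\langle F\rangle=\frac{\int w(x)F(x)\,dx}{\int w(x)\,dx},\qquad w(x)=w_0\big(\ell(x/T-1)\big), \tag{2.2}$$

where $w_0\ge0$ is a fixed smooth function, supported in $[1,2]$ and not identically zero. We write $N=\sqrt{x/2\pi}$. For positive integers $m,n$ we write $m^*=m/(m,n)$ and $n^*=n/(m,n)$.

**Proposition 4.** *Let $M=\sum a_mm^{-1/2+ix}$ and $M'=\sum a'_mm^{-1/2+ix}$ be sums over $m\le T^{1/2+1/1000}$, with coefficients $O_\varepsilon(T^\varepsilon)$ for every $\varepsilon>0$. Uniformly for real $u\ne v$ with $|u|,|v|\le L^2$,*

$$\big\langle Z(x+u)Z(x+v)M\overline{M'}\big\rangle=\big\langle\mathcal K(u,v)+\mathcal K(v,u)\big\rangle+O(T^{-1/200}), \tag{2.3}$$

*where*

$$\mathcal K(u,v)=\zeta(1+i(u-v))\sum_{m,n}\frac{a_m\overline{a'_n}}{[m,n]}\Big(\frac N{m^*}\Big)^{iu}\Big(\frac N{n^*}\Big)^{-iv}. \tag{2.4}$$

The poles at $u=v$ cancel in (2.3), which therefore extends to $u=v$. The unshifted formula is due to Bettin, Chandee and Radziwiłł [12], and shifts of size $O(1/L)$ are treated in [13]. We need larger shifts, so Appendix 1 gives a proof, following the method of [12].

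Fix a real, even, smooth function $\Phi$, supported in $[-10^{-7},10^{-7}]$, with $\Phi(0)=1$. Let $\hat\Phi(s)=\int\Phi(y)e^{-isy}dy$. Put $\alpha=k+\frac14$ and $\beta=k-\frac14$. For each sign $\tau=\pm$, let $c_\tau$ be the multiplicative function, supported on squarefree integers, with

$$c_\tau(p)=\begin{cases}-1,&p\le Y,\\ \alpha p^{i\tau b}+\beta p^{-i\tau b},&Y<p\le X,\\ 0,&p>X.\end{cases} \tag{2.5}$$

With $N_1=(T/2\pi)^{1/(2J)}$, and $q$ running over primes, define

$$\begin{gathered}A_\tau(x)=\sum_m\frac{c_\tau(m)}{\sqrt m}\Phi\Big(\frac{\log m}L\Big)m^{ix},\\ P_\tau(x)=\sum_q\frac{\log q}{L\sqrt q}\,\Phi\Big(\frac{\log(q/N_1)}L\Big)\Big(\frac q{N_1}\Big)^{i\tau b}q^{ix},\qquad M_\tau=A_\tau P_\tau^J.\end{gathered} \tag{2.6}$$

The factor $A_\tau$ damps the small primes and creates the two peaks. The factor $P_\tau^J$ has frequencies near $\log N$, which allows it to detect the amplitude of the peak at $\tau b$.

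Both $M_\tau$ and $M_\tau P_\tau$ satisfy the hypotheses of Proposition 4, because $1/(2J)+(J+2)10^{-7}<10^{-3}$. For large $\ell$ all the primes $q$ exceed $X$. Hence, for $M=M_\tau$ and $M'=M_{\tau'}$, the sum (2.4) factorizes:

$$\mathcal K_{\tau\tau'}(u,v)=\zeta(1+i(u-v))\,\mathcal R_{\tau\tau'}(u,v)\,\mathcal P_{\tau\tau'}(u,v). \tag{2.7}$$

Here, writing $P_\tau^J=\sum e_\tau(m)m^{-1/2+ix}$,

$$\begin{aligned}\mathcal R_{\tau\tau'}(u,v)&=\sum_{m,n}\frac{c_\tau(m)\overline{c_{\tau'}(n)}}{[m,n]}\Phi\Big(\frac{\log m}L\Big)\Phi\Big(\frac{\log n}L\Big)(m^*)^{-iu}(n^*)^{iv},\\ \mathcal P_{\tau\tau'}(u,v)&=\sum_{m,n}\frac{e_\tau(m)\overline{e_{\tau'}(n)}}{[m,n]}\Big(\frac N{m^*}\Big)^{iu}\Big(\frac N{n^*}\Big)^{-iv}.\end{aligned} \tag{2.8}$$

The coefficients $e_\tau$ are bounded, and $\sum1/q\ll1$ over the primes that occur. Each $[m,n]$ is a product of at most $2J$ of these primes and arises from $O(1)$ pairs. So

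$$\sum_{m,n}\frac{|e_\tau(m)e_{\tau'}(n)|}{[m,n]}\ll1. \tag{2.9}$$

Formulas (2.7)–(2.9) also hold with $J+1$ in place of $J$.

## 3. Euler products

Without the cutoffs $\Phi$, the sum $\mathcal R_{\tau\tau'}$ would be

$$\mathcal E_{\tau\tau'}(u,v)=\prod_{p\le X}\Big(1+\frac{c_\tau(p)\overline{c_{\tau'}(p)}+c_\tau(p)p^{-iu}+\overline{c_{\tau'}(p)}p^{iv}}p\Big). \tag{3.1}$$

Let $u,v$ be real. Every factor has real part at least $\frac12$: for $p\le Y$ the real part is at least $1-1/p$, and for $p>Y$ the factor is $1+o(1)$. Writing the factors as $1+\theta_p/p$, we therefore have $|\mathcal E_{\tau\tau'}|\asymp\exp(\operatorname{Re}\sum\theta_p/p)$. In particular,

$$L\,\mathcal E_{\tau\tau}(u,u)\asymp\frac L{\log X}\exp\Big(\sum_{p\le X}\frac{|1+c_\tau(p)p^{-iu}|^2}p\Big)\ge1. \tag{3.2}$$

For $|\operatorname{Re}z|\le1/\log X$, Mertens' estimates give

$$\sum_{p\le X}\frac{|p^z-1|}p\ll\sum_{p\le X}\frac{\min(1,|z|\log p)}p\ll\log(1+|z|\log X). \tag{3.3}$$

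Suppose the three terms in the numerator of (3.1) are multiplied by three such powers $p^z$, each with $|z|\log X\le\rho$. By (3.3), the product changes by a factor $1+O(\rho(1+\rho)^C)$.

Now substitute $\Phi(\log m/L)=\frac1{2\pi}\int\hat\Phi(s)m^{is/L}ds$ in (2.8), and likewise for $n$. Since $\Phi(0)=1$ and $\hat\Phi$ decays rapidly,

$$\begin{gathered}\mathcal R_{\tau\tau'}(u+u',v+v')=\mathcal E_{\tau\tau'}(u,v)\big(1+O(\rho(1+\rho)^C)\big),\\ \rho=(L^{-1}+|u'|+|v'|)\log X.\end{gathered} \tag{3.4}$$

This holds for real $u,v$ and for complex $u',v'$ whose imaginary parts are at most $1/\log X$ in modulus.

To find the size of $\mathcal E$, define

$$\mu(u)=\exp\Big(\sum_{p\le Y}\frac{1-2\cos(u\log p)}p\Big),\qquad \Theta(u)=\sum_{Y<p\le X}\frac{\cos(u\log p)}p. \tag{3.5}$$

From $0\le1-\cos\theta\le\min(2,\theta^2)$ we obtain

$$1\ll\mu(u)\log Y\ll(1+|u|\log Y)^4. \tag{3.6}$$

Also $\mu(u)\asymp\mu(b)$ for $u$ within $2h$ of $\pm b$, because $h\log Y\le1$.

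For all $u$ we have $|\Theta(u)|\le\Theta(0)=\frac12\log\ell+O(1)$. For $|u|\le2\ell$, the prime number theorem and the bound $\log Y\gg\ell^{0.49}$ give

$$\Theta(u)=\int_{\log Y}^{\log X}\frac{\cos uy}y\,dy+O(1).$$

In this range of $u$, therefore,

$$\Theta(u)\le(\tfrac12-\eta)\log\ell+O(1)\quad(|u|\ge h),\qquad \Theta(u)=O(1)\quad(|u|\ge b). \tag{3.7}$$

In particular $\Theta(2b)=O(1)$. Inserting (2.5) into (3.1) now gives

$$\begin{aligned}\mathcal E_{\tau\tau}(u,u)&\asymp\mu(u)\,\ell^{(\alpha^2+\beta^2)/2}\exp\big(2\alpha\Theta(u-\tau b)+2\beta\Theta(u+\tau b)\big),\\ |\mathcal E_{+-}(b,-b)|&\asymp\mu(b)\,\ell^{\alpha\beta+\alpha}.\end{aligned} \tag{3.8}$$

We measure everything in the unit

$$V=L\mu(b)\,\ell^{(\alpha^2+\beta^2)/2+k},\qquad 1\ll V\ll\ell^C. \tag{3.9}$$

At least one of $|u-b|$ and $|u+b|$ is always at least $b$, and $\sigma\log Y\le\ell$. So (3.6)–(3.8) give

$$L\,\mathcal E_{\tau\tau}(u,u)\ll V\times\begin{cases}\ell^{1/4},&|u-\tau b|\le2h,\\ \ell^{-1/4},&|u+\tau b|\le2h,\\ \ell^{5-2k\eta}(1+|u|/\sigma)^4,&|u-b|,|u+b|\ge h,\ |u|\le\ell,\\ \ell^C(1+|u|/\sigma)^4,&\text{all real }u.\end{cases} \tag{3.10}$$

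Since $\alpha\beta+\alpha=\frac12(\alpha^2+\beta^2)+k+\frac18$, they also give

$$L\,|\mathcal E_{+-}(b,-b)|\asymp V\ell^{1/8}. \tag{3.11}$$

The gain $\ell^{1/8}$ is the reason for taking $\alpha\ne\beta$. Finally, (3.6) and the trivial bound for $\Theta$ show that, for any signs,

$$L\,|\mathcal E_{\tau\tau'}(u,v)|\ll\ell^C\qquad(|u|,|v|\le2b). \tag{3.12}$$

## 4. Two peaks: sizes and correlation

Fix a smooth function $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The amplitudes of the peaks are the real numbers

$$\xi_\pm(x)=L\int Z(x+u)\,\psi\Big(\frac{u\mp b}h\Big)du. \tag{4.1}$$

The errors will be controlled by

$$\begin{aligned}U_\pm(x)&=L\int_{|u\mp b|\le2h}|Z(x+u)|\,du\ \ge\ |\xi_\pm(x)|,\\ U_0(x)&=T^{-1/2}+L\int_{\substack{|u|\le L^2\\ |u-b|,|u+b|\ge h}}|Z(x+u)|\,e^{-u^2/4\sigma^2}du.\end{aligned} \tag{4.2}$$

We begin with upper bounds. The function $\mathcal K_{\tau\tau}(u,v)+\mathcal K_{\tau\tau}(v,u)$ is entire in $v$, so its value at $v=u$ is bounded by its maximum on the circle $|v-u|=1/L$. On that circle the three factors in (2.7) are $O(L)$, $O(\mathcal E_{\tau\tau}(u,u))$ and $O(1)$, by (3.4) and (2.9). Proposition 4 and (3.2) give

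$$\big\langle Z(x+u)^2|A_\tau|^2|P_\tau|^{2j}\big\rangle\ll L\,\mathcal E_{\tau\tau}(u,u)\qquad(j=J,J+1;\ |u|\le L^2). \tag{4.3}$$

Write $\|F\|_\tau=\langle|FM_\tau|^2\rangle^{1/2}$. The mean value theorem for Dirichlet polynomials gives $\|1\|_\tau\ll T^\varepsilon$. Minkowski's inequality, with (4.3) and (3.10), then gives

$$\|U_\tau\|_\tau\ll\ell^{2\eta+1/8}\sqrt V,\qquad\|U_{-\tau}\|_\tau\ll\ell^{2\eta-1/8}\sqrt V,\qquad\|U_0\|_\tau\ll\ell^{4-k\eta}\sqrt V. \tag{4.4}$$

In the last bound, the Gaussian makes the range $|u|>\ell$ negligible.

Next we calculate the correlation. By Proposition 4, up to a negligible error,

$$\big\langle\xi_+\xi_-M_\tau\overline{M_{\tau'}}\big\rangle=L^2\iint\psi\Big(\frac{u-b}h\Big)\psi\Big(\frac{v+b}h\Big)\big\langle\mathcal K_{\tau\tau'}(u,v)+\mathcal K_{\tau\tau'}(v,u)\big\rangle\,du\,dv. \tag{4.5}$$

Within complex distance $1/\log X$ of the region of integration, the zeta factor in (2.7) is $O(L)$. So $\zeta\mathcal R\ll\ell^C$ there, by (3.4) and (3.12). Since $1/h\le\log X$, Cauchy's estimate shows that the $j$th derivative of $\psi\psi\zeta\mathcal R$ in either variable is $O_j(\ell^C(\log X)^j)$.

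Consider first the terms of $\mathcal P$ with $(m,n)>1$. Here $m^*$ has at most $J-1$ prime factors, so

$$\log(N/m^*)\ge\log N_1-10^{-7}JL\gg L.$$

Each integration by parts in the first argument of $\mathcal K$ therefore gains a factor $O(\log X/L)=O(\ell^{-\eta})$. By (2.9), these terms are negligible in total.

The terms with $(m,n)=1$ sum to

$$(x/T)^{i(u-v)/2}\,\Pi(u-\tau b)^J\,\overline{\Pi(v-\tau'b)}^{\,J}+O\Big(\sum q^{-2}\Big), \tag{4.6}$$

where the error, summed over the primes occurring in $P_\tau$, is negligible, and

$$\Pi(y)=\sum_q\frac{\log q}{Lq}\Phi\Big(\frac{\log(q/N_1)}L\Big)\Big(\frac q{N_1}\Big)^{-iy}.$$

By the prime number theorem, $\Pi(y)-\hat\Phi(Ly)$ is negligible for $|y|\le4b$. Since $Lb\ge\ell$, the value $\hat\Phi(Ly)$ is itself negligible for $|y|\ge b$. Consequently

$$\big\langle\xi_+\xi_-|M_\tau|^2\big\rangle\ \text{ is negligible for }\tau=\pm. \tag{4.7}$$

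For $(\tau,\tau')=(+,-)$, only $\mathcal K_{+-}(u,v)$ survives in (4.5). Put $u=b+s/L$ and $v=-b+s'/L$. Uniformly in the region of integration,

$$(x/T)^{i(u-v)/2}=1+o(1),\qquad\zeta(1+i(u-v))=\zeta(1+2ib)(1+o(1)).$$

The second relation follows from $(\zeta'/\zeta)(1+iy)\ll|y|^{-1}+\log(2+|y|)$. Moreover, by (3.4),

$$\mathcal R_{+-}(u,v)=\mathcal E_{+-}(b,-b)\big(1+O(\ell^{-\eta}(1+|s|+|s'|)^C)\big).$$

Integrating against $\hat\Phi(s)^J\hat\Phi(s')^J$ gives

$$\big\langle\xi_+\xi_-M_+\overline{M_-}\big\rangle=(\gamma_0^2+o(1))\,\zeta(1+2ib)\,\mathcal E_{+-}(b,-b),\qquad\gamma_0=\int\hat\Phi(s)^Jds. \tag{4.8}$$

Here $\gamma_0>0$, because $\hat\Phi$ is real and $J$ is even.

The classical lower bounds on the line $\operatorname{Re}s=1$ [14, chapter 3], together with the pole, give $|\zeta(1+iy)|\gg1/|y|$ for all real $y\neq0$. So, by (3.11),

$$\mathcal M:=|\zeta(1+2ib)\,\mathcal E_{+-}(b,-b)|\gg a^{-1}\ell^{-7/8}V. \tag{4.9}$$

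This also justifies absorbing the negligible errors into (4.8).

## 5. Frequency of the favourable heights

Fix a sign $\varsigma=\pm1$, and put $M=M_++\omega M_-$ with $|\omega|=1$. By (4.7) and (4.8), the phase $\omega$ can be chosen so that

$$\big\langle\varsigma\,\xi_+\xi_-|M|^2\big\rangle=(2\gamma_0^2+o(1))\mathcal M. \tag{5.1}$$

On the other hand, $|M|^2\le2|M_+|^2+2|M_-|^2$. Applying Cauchy–Schwarz with each of these two weights separately, we find from (4.4) and (4.9) that

$$\begin{gathered}\langle U_+U_-|M|^2\rangle\ll a\ell^{0.915}\mathcal M,\qquad\langle(U_+^2+U_-^2)|M|^2\rangle\ll a\ell^{1.165}\mathcal M,\\ \langle U_0^2|M|^2\rangle\ll\ell^{9-20K}\mathcal M.\end{gathered} \tag{5.2}$$

Let $\mathcal G$ be the set of $x$ in the support of $w$ for which

$$\varsigma\,\xi_+\xi_-\ \ge\ \ell^{-0.92}U_+U_-+\ell^{-2}(U_+^2+U_-^2)+\ell^{10K}U_0^2. \tag{5.3}$$

By (5.2), the right side has average $o(\mathcal M)$ against $|M|^2$. Subtracting this from (5.1) gives

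$$\big\langle1_{\mathcal G}\,|\xi_+\xi_-|\,|M|^2\big\rangle\gg\mathcal M\gg\ell^{-1}. \tag{5.4}$$

To deduce a bound for the measure of $\mathcal G$, we remove the weight. By Cauchy–Schwarz, $|\xi_+\xi_-|$ is $O(\ell^{4\eta})$ times the mean of $Z(x+u)^2$ over the two windows $|u\mp b|\le2h$. So there are a sign $\tau$ and a shift $|u|\le2b$ with

$$\big\langle1_{\mathcal G}\,Z(x+u)^2|A_\tau|^2|P_\tau|^{2J}\big\rangle\gg\ell^{-2}. \tag{5.5}$$

By (3.12), the average (4.3) with $j=J+1$ is $O(\ell^{C_1})$, for some $C_1>0$ depending only on $K$. Thus the heights with $|P_\tau|^2>\ell^{C_1+3}$ contribute only $O(\ell^{-3})$ to (5.5). Discarding them, we obtain

$$\big\langle1_{\mathcal G}\,Z(x+u)^2|A_\tau|^2\big\rangle\gg\ell^{-C}.$$

Appendix 2 shows that

$$\big\langle Z(x+u)^4|A_\tau|^4\big\rangle\ll\ell^C\qquad(|u|\le2b). \tag{5.6}$$

Cauchy–Schwarz now gives $\langle1_{\mathcal G}\rangle\gg\ell^{-C}$. Since $\int w\asymp T/\ell$, the measure of $\mathcal G$ satisfies

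$$|\mathcal G|\gg T\ell^{-C}. \tag{5.7}$$

## 6. Hyperbolic shape of the smoothed function

Each of the three functions $D$ has the form $E(x)Z(x)$ with $E$ real. Put $\kappa=\pi/4$ for $\Xi$ and $\kappa=0$ for the other two. For $x\asymp T$, Stirling's formula and the bound $Z(y)\ll(1+|y|)^{1/4}$ give

$$\frac{D(x+u)e^{\kappa u}}{E(x)}=\begin{cases}Z(x+u)+O(T^{-2/3}),&|u|\le L^2,\\ O(Te^{2|u|}),&\text{all real }u.\end{cases} \tag{6.1}$$

From (1.3), for complex $y$,

$$\begin{gathered}D_\sigma(x+\kappa\sigma^2+\sigma y)=\frac{E(x)}{\ell\sqrt{2\pi}}\,e^{-(y+\kappa\sigma)^2/2}\,G(y),\\ G(y)=L\int\frac{D(x+u)e^{\kappa u}}{E(x)}\exp\Big(-\frac{u^2}{2\sigma^2}+\frac{uy}\sigma\Big)du.\end{gathered} \tag{6.2}$$

Let $|y|\le2a$. The last exponential is at most $\ell^{4K}e^{-u^2/4\sigma^2}$ in modulus for all $u$. For $|u\mp b|\le2h$ it equals $e^{-a^2/2\pm ay}(1+O(ah/\sigma))$, and $h/\sigma=\ell^{-0.98}$. Splitting the integral with the two cutoffs in (4.1), we obtain

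$$\begin{aligned}e^{a^2/2}G(y)={}&\xi_+e^{ay}+\xi_-e^{-ay}\\&+O\Big(a\ell^{-0.98}\big(U_+|e^{ay}|+U_-|e^{-ay}|\big)+\ell^{9K/2}U_0\Big).\end{aligned} \tag{6.3}$$

The errors from (6.1) are covered by the term $T^{-1/2}$ in $U_0$.

Now let $x\in\mathcal G$. Since $U_\pm\ge|\xi_\pm|$ and $U_0>0$, condition (5.3) shows that $\xi_+\xi_-$ is non-zero, with sign $\varsigma$, and that

$$U_\pm\le\ell^{0.92}|\xi_\pm|,\qquad\ell^{-2}\le|\xi_+/\xi_-|\le\ell^2,\qquad U_0\le\ell^{-5K}|\xi_+\xi_-|^{1/2}. \tag{6.4}$$

The two main terms of (6.3) have equal modulus at $y_0=(2a)^{-1}\log|\xi_-/\xi_+|$. By (6.4), $|y_0|\le a/K$. Hence, for $|z|\le r+1$,

$$e^{a^2/2}G(y_0+z/a)=\operatorname{sgn}(\xi_+)\,|\xi_+\xi_-|^{1/2}\big(e^z+\varsigma e^{-z}+O(a\ell^{-0.06})\big). \tag{6.5}$$

On the same disc, the Gaussian prefactor in (6.2) is a positive constant times $e^{\vartheta(z)}$, where $|\vartheta(z)|\le(r+1)/K+o(1)$.

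Choose $K$ large in terms of $r$, and then $\ell$ large. Put $x'=x+\kappa\sigma^2+\sigma y_0$, and take $f=\cosh$ if $\varsigma=1$ and $f=\sinh$ if $\varsigma=-1$. Then, for a suitable real $c$,

$$|cD_\sigma(x'+\sigma z/a)-f(z)|<\frac1{2r}\qquad(|z|\le r+1). \tag{6.6}$$

By the uniform continuity of $f$ on this disc, (1.6) holds throughout an interval about $x'$ of length $\gg\sigma/a$. That interval lies in $[T,2T]$ and within $\sigma\ell$ of $x$.

Let $\mathcal G'$ be the set in Theorem 1. Measuring in two ways the pairs in $\mathcal G\times\mathcal G'$ at distance at most $\sigma\ell$, we get $\sigma\ell\,|\mathcal G'|\gg(\sigma/a)|\mathcal G|$. Together with (5.7), this proves Theorem 1.

For Corollary 2, note that $Q$ and the signs of the $\mathcal L_n$ are unchanged when the function and its argument are rescaled. By Cauchy's estimate, (1.6) also controls any fixed number of derivatives at any fixed point, as accurately as we wish when $r$ is large.

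By (1.5), there is a real $z_0$ at which Tuck's function of $\cosh$ or $\sinh$ lies in $I$, and its denominator there is $\mp1$. Hence $Q_\sigma(x+\sigma z_0/a)\in I$ whenever (1.6) holds with $r$ large. The translation moves only a bounded measure out of $[T,2T]$, which is absorbed by increasing $B$.

For the second condition in (1.7), use

$$|\cosh(x+iy)|^2=\cosh^2x-\sin^2y,\qquad|\sinh(x+iy)|^2=\sinh^2x+\sin^2y. \tag{6.7}$$

For $n\ge1$ the coefficient of $y^{2n}$ in $\sin^2y$ is non-zero. So one of $\mathcal L_n[\cosh]$ and $\mathcal L_n[\sinh]$ is a negative constant. Differentiation only interchanges the two functions, and Corollary 2 follows.

## 7. Smoothing below the mean spacing

We now prove Theorem 3, assuming the Riemann hypothesis. We may suppose that $\ell$ is less than a small absolute constant.

At a point $x$ with $\Xi(x)\ne0$, introduce the two sums used in [2]: $S_1=\Xi'(x)/\Xi(x)$ and $S_2=\sum_\gamma(x-\gamma)^{-2}$, where $\gamma$ runs over the zeros. The Hadamard product gives

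$$\Xi(x+z)=\Xi(x)e^{S_1z}F(z\sqrt{S_2}),\qquad F(z)=\prod_n(1+\lambda_nz)e^{-\lambda_nz}, \tag{7.1}$$

with $\lambda_n$ real and $\sum\lambda_n^2=1$. Thus $|F(z)|\le e^{|z|^2/2}$ and $\mathcal L_1[F](0)=1$. Completing the square in (1.3), we find

$$\begin{gathered}\Xi_\sigma(x+z)=\Xi(x)e^{S_1z+\sigma^2S_1^2/2}\tilde F(z\sqrt{S_2}),\\ \tilde F(z)=\frac1{\sqrt{2\pi}}\int F\big(z+\sigma\sqrt{S_2}\,(\sigma S_1+y)\big)e^{-y^2/2}dy.\end{gathered} \tag{7.2}$$

Suppose $\sigma|S_1|\le1$ and $\sigma\sqrt{S_2}\le c_0\le\frac14$. Then $\tilde F-F=O(c_0)$ on the unit disc, so $\mathcal L_1[\tilde F](0)>0$ if $c_0$ is a small absolute constant. An exponential factor does not affect the sign of $\mathcal L_1$, and therefore $\mathcal L_1[\Xi_\sigma](x)>0$.

It remains to bound the measure of the set where either supposition fails. On each unit interval in $[T,2T]$, $S_1$ is a sum of $O(L)$ terms $(x-\gamma)^{-1}$, plus $O(L)$ [14, Theorem 9.6(A)]. Boole's identity [15] says that a sum of $n$ such terms exceeds $\lambda$ in modulus on a set of measure $2n/\lambda$. So $\sigma|S_1|>1$ on a subset of $[T,2T]$ of measure $O(\ell T)$.

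The points of $[T,2T]$ within $\sigma$ of a zero also have measure $O(\ell T)$. The integral of $S_2$ over the remaining points is $O(TL/\sigma)$. By Markov's inequality, $\sigma^2S_2>c_0^2$ on a set of measure $O(\ell T)$. This proves Theorem 3.

## 8. Concluding remarks

Positivity of $Q$ is much weaker than reality of the zeros, as (1.9) shows. It could therefore have survived some smoothing even though, by [7], the reality of the zeros does not. Corollary 2 shows that it survives none. The same is true of each higher Laguerre inequality, for each derivative.

Tuck's other observation, that $Q$ stays small, also fails after smoothing: $Q_\sigma$ takes arbitrarily large positive values. The ones found here lie beside a single real zero, as for $\sinh$, whereas in [2] large values are associated with clusters of zeros.

Our results do not decide whether $Q$ is non-negative, or bounded, for the unsmoothed zeta function. The constants are also far too large for the proof to say anything at heights accessible to computation. For fixed $\sigma$, the Gaussian random functions in Appendix 2 of [2] suggest that $Q_\sigma$ is negative on a positive fraction of the line. In that case we have proved only the fraction $(\sigma\log T)^{-B}$.

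## Appendix 1. The twisted second moment with large shifts

We prove Proposition 4. Put $\delta=1/1000$, $H=T^{1/2+\delta}$, $\Delta=u-v$ and $e(y)=e^{2\pi iy}$. The arbitrarily small number $\varepsilon$ may change from line to line. Note that $w^{(j)}\ll T^{-j+\varepsilon}$.

We use the following bound of Duke, Friedlander and Iwaniec [16, Theorem 2]. For a non-zero integer $l$, and arbitrary coefficients supported on $M_1<m\le2M_1$ and $M_2<n\le2M_2$,

$$\sum_{(m,n)=1}\alpha_m\beta_n\,e\Big(\frac{l\bar n}m\Big)\ll\|\alpha\|_2\|\beta\|_2\,(|l|+M_1M_2)^{3/8}(M_1+M_2)^{11/48+\varepsilon}, \tag{A.1}$$

where $\bar n$ is the inverse of $n$ modulo $m$.

*The approximate functional equation.* Let $\Lambda(s)=\pi^{-s/2}\Gamma(s/2)\zeta(s)$. In the product

$$\Lambda(\tfrac12+s+i(x+u))\,\Lambda(\tfrac12+s-i(x+v)),$$

replacing $s$ by $-s$ interchanges $u$ and $v$. Integrate this product against $e^{s^2}/s$ around the strip $|\operatorname{Re}s|\le\frac12+\varepsilon$, and divide by the modulus of the gamma factors at $s=0$. The poles of $\Lambda$ and the range $|\operatorname{Im}s|>L^2$ contribute less than any negative power of $T$. Elsewhere, Stirling's formula gives the normalized gamma factors as $N^{i\Delta+2s}(1+O(T^{-1+\varepsilon}))$. Hence

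$$\begin{gathered}Z(x+u)Z(x+v)=\mathcal A(u,v)+\mathcal A(v,u)+O(T^{-1/2+\varepsilon}),\\ \mathcal A(u,v)=\sum_{n_1,n_2}\frac{(N/n_1)^{iu}(N/n_2)^{-iv}}{\sqrt{n_1n_2}}\Big(\frac{n_2}{n_1}\Big)^{ix}W\Big(\frac{n_1n_2}{N^2}\Big).\end{gathered} \tag{A.2}$$

Here $W(y)=\frac1{2\pi i}\int_{(1)}y^{-s}e^{s^2}ds/s$, and $y^jW^{(j)}(y)\ll(1+y)^{-A}$ for all fixed $j$ and $A$. Since $\langle|MM'|\rangle\ll T^\varepsilon$, the error in (A.2) is acceptable.

Write

$$M\overline{M'}=\sum_g\sum_{(m,n)=1}\frac{a_{gm}\overline{a'_{gn}}}{g\sqrt{mn}}\Big(\frac mn\Big)^{ix}. \tag{A.3}$$

For coprime $m,n\le H$ we evaluate $\int w\,\mathcal A(u,v)(m/n)^{ix}dx$. Put $y=nn_1$ and $y+d=mn_2$, so that the oscillating factor is $(1+d/y)^{ix}$.

*The terms with $d=0$.* Here $n_1/m=n_2/n$ is a positive integer. Summing over it gives

$$\begin{gathered}\int w(x)\,\frac1{2\pi i}\int_{(1)}\mathcal H_{u,v}(s)\,ds\,dx,\\ \mathcal H_{u,v}(s)=\frac{(N/m)^{iu}(N/n)^{-iv}}{\sqrt{mn}}\Big(\frac{N^2}{mn}\Big)^s\zeta(1+2s+i\Delta)\frac{e^{s^2}}s.\end{gathered} \tag{A.4}$$

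*The terms with $d\ne0$.* By the decay of $W$ and integration by parts in $x$, we may assume $n_1n_2\le T^{1+\varepsilon}$ and $|d|\le yT^{-1+\varepsilon}$. Then $T^{1-\varepsilon}\le y\ll T^{1+\delta+\varepsilon}$ and $mn\gg T^{1-\varepsilon}$. For each $d$, the integer $y$ lies in the single class $-dn\bar n$ modulo $mn$. So there are $O(T^{2\delta+\varepsilon})$ pairs $(y,d)$.

Replace $(1+d/y)^{ix}$ by $e^{ixd/y}$, and replace $n_2$ by $y/m$ in the other factors. Each integral changes by $O(T^\varepsilon\sqrt{mn}/y)$. After the summation (A.3), the total change is $O(T^{4\delta+\varepsilon})$. With $q=mn$ and $y=qt$, the new term is

$$\frac{m^{-iu}n^{iv}}{\sqrt{mn}}\,t^{-1-i\Delta}f_d(q,t),\qquad f_d(q,t)=\int w(x)N^{i\Delta}e^{ixd/(qt)}W\Big(\frac{qt^2}{N^2}\Big)dx. \tag{A.5}$$

Integration by parts in $x$ gives, for all fixed $j,j',A$,

$$(q\partial_q)^j(t\partial_t)^{j'}f_d(q,t)\ll T^{1+\varepsilon}\Big(1+\frac{T|d|}{qt}\Big)^{-A}\Big(1+\frac{qt^2}T\Big)^{-A}. \tag{A.6}$$

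We may therefore restore all $d\ne0$ and all $y>0$ in the residue class. Extended by zero to $t\le0$, the term (A.5) is a Schwartz function of $t$. Poisson summation in $y$ gives

$$\begin{gathered}\frac{m^{-iu}n^{iv}}{\sqrt{mn}}\sum_{d\ne0}\sum_{\nu\in\mathbb Z}e\Big(-\frac{\nu d\bar n}m\Big)\Psi_{d,\nu}(mn),\\ \Psi_{d,\nu}(q)=\int_0^\infty t^{-1-i\Delta}f_d(q,t)e(-\nu t)\,dt.\end{gathered} \tag{A.7}$$

*The frequencies $\nu\ne0$.* By (A.6) and integration by parts in $t$,

$$q^j\Psi_{d,\nu}^{(j)}(q)\ll T^{1+\varepsilon}(1+|\nu d|T/q)^{-A}. \tag{A.8}$$

So we need consider only the $O(T^{2\delta+\varepsilon})$ pairs with $|\nu d|\le T^{2\delta+\varepsilon}$, and only dyadic ranges of $m,n$ with $M_1M_2\ge T^{1-\varepsilon}$. Insert (A.7) into (A.3), and remove $\Psi_{d,\nu}(mn)$ by partial summation in $m$ and $n$. Then (A.1) applies with $\|\alpha\|_2\|\beta\|_2\ll T^\varepsilon(M_1M_2)^{-1/2}$. The total contribution is

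$$\ll T^{1+2\delta+\varepsilon}\,T^{-1/8}H^{11/48}\ll T^{1-1/96+3\delta}. \tag{A.9}$$

After division by $\int w\asymp T/\ell$, this is $O(T^{-1/200})$.

*The frequency $\nu=0$.* Pair $d>0$ with $-d$, substitute $\lambda=1/(qt)$, and write $W$ as an integral on $\operatorname{Re}s=\frac14$. With $z=2s+i\Delta$, the integral over $\lambda$ is

$$\int_0^\infty\lambda^{z-1}\,2\cos(xd\lambda)\,d\lambda=2\Gamma(z)\cos(\pi z/2)(xd)^{-z}. \tag{A.10}$$

The change in the order of integration is justified by first truncating this integral. Its partial integrals are uniformly $O(1+|z|)$, so dominated convergence applies.

Now move to $\operatorname{Re}s=1$ and sum over $d\ge1$. Since $x=2\pi N^2$, the functional equation turns the sum of (A.10) into $N^{-2z}\zeta(1-z)$. After $s$ is replaced by $-s$, the part of (A.7) with $\nu=0$ becomes

$$-\int w(x)\,\frac1{2\pi i}\int_{(-1)}\mathcal H_{v,u}(s)\,ds\,dx. \tag{A.11}$$

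Add (A.4), (A.11) and the corresponding terms from $\mathcal A(v,u)$. The result is the integral against $w$ of the sum of the residues of $\mathcal H_{u,v}+\mathcal H_{v,u}$ in $|\operatorname{Re}s|<1$. The residue of $\mathcal H_{u,v}$ at $s=-i\Delta/2$ is

$$\frac{i\,e^{-\Delta^2/4}}{\Delta\sqrt{mn}}\Big(\frac nm\Big)^{i(u+v)/2}.$$

This changes sign when $u$ and $v$ are interchanged, so it cancels. The residues at $s=0$, summed as in (A.3), give $\mathcal K(u,v)+\mathcal K(v,u)$. This proves Proposition 4.

## Appendix 2. The fourth moment

We deduce (5.6) from the theorem of Bettin, Bui, Li and Radziwiłł [17, Theorem 1.1], which extends that of Hughes and Young [18].

Let $F(t)=\sum_{m\le T^\theta}f_mm^{-1/2-it}$ with $f_m\ll m^\varepsilon$. Let $z_1,\dots,z_4\ll1/L$ be complex. Let $\tilde w$ be smooth and supported in $[T,2T]$, with $\tilde w^{(j)}\ll T^{-j+\varepsilon}$. Their theorem expresses

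$$\int\tilde w(t)\,\zeta(\tfrac12+it+z_1)\zeta(\tfrac12+it+z_2)\zeta(\tfrac12-it+z_3)\zeta(\tfrac12-it+z_4)\,|F(t)|^2dt \tag{A.12}$$

as a sum of six terms, with error $O(T^{1/2+2\theta+\varepsilon}+T^{3/4+\theta+\varepsilon})$. The first term is

$$\Big(\int\tilde w\Big)\frac{\prod_{j=1,2}\prod_{j'=3,4}\zeta(1+z_j+z_{j'})}{\zeta(2+z_1+z_2+z_3+z_4)}\sum_{m,n}\frac{f_m\overline{f_n}}{[m,n]}\,\varrho(m^*)\,\tilde\varrho(n^*). \tag{A.13}$$

Here $\varrho$ is multiplicative, with

$$\varrho(p^\nu)=\frac{\sum_{j\ge0}d_{12}(p^j)d_{34}(p^{j+\nu})p^{-j}}{\sum_{j\ge0}d_{12}(p^j)d_{34}(p^j)p^{-j}},\qquad d_{jj'}(n)=\sum_{n_1n_2=n}n_1^{-z_j}n_2^{-z_{j'}},$$

and $\tilde\varrho$ is defined with $d_{12}$ and $d_{34}$ interchanged. The other five terms come from signed permutations of the $z_j$, with a factor $(t/2\pi)^{O(1/L)}$ inside the integral. In every case, for $p\le T$, both multiplicative functions are $2+O(1/p+\log p/L)$ at $p$ and $O(1)$ at $p^2$.

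Take $\tilde w(t)=w(t-u)$ and $F(t)=\overline{A_\tau(t-u)}^{\,2}$, so that $\theta=2\times10^{-7}$. The integral (A.12) is holomorphic in the shifts. To bound it at the origin, it suffices to bound it when $|z_j|=3^j/L$. There the quotient of zeta functions in each of the six terms is $O(L^4)$.

Expand the four cutoffs $\Phi$ as Fourier integrals, as in section 3, with variables $s=(s_1,\dots,s_4)$. The sum over $m,n$ becomes a product over $p\le X$ of factors

$$1+\frac{g_p\tilde g_p+2g_p+2\tilde g_p}p+O\Big(\frac1{p^2}+\frac{\log p}{pL}\Big), \tag{A.14}$$

where

$$g_p=\overline{c_\tau(p)}\,p^{iu}(p^{is_1/L}+p^{is_2/L}),\qquad\tilde g_p=c_\tau(p)\,p^{-iu}(p^{is_3/L}+p^{is_4/L}).$$

The primes $Y<p\le X$ contribute $O(\ell^C)$. For $p\le Y$, the numerator in (A.14) is

$$-4+O\big(\min(1,(|u|+|s|/L)\log p)\big).$$

Since $|u|\log Y\ll\ell$, the estimate (3.3), with $Y$ in place of $X$, bounds the whole product by $O(\ell^C(1+|s|)^C(\log Y)^{-4})$. Integrating over $s$, we find that (A.12) is

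$$\ll T\ell^C(L/\log Y)^4\ll T\ell^{C+3}.$$

Division by $\int w\asymp T/\ell$ gives (5.6).

## References

[1] G Csordas and R S Varga, Necessary and sufficient conditions and the Riemann hypothesis, *Adv. Appl. Math.* **11** (1990) 328–357.

[2] M V Berry and P Shukla, Tuck's incompressibility function: statistics for zeta zeros and eigenvalues, *J. Phys. A* **41** (2008) 385202; arXiv:0807.3474.

[3] F Mezzadri and M Y Mo, On an average over the Gaussian Unitary Ensemble, arXiv:0903.5450.

[4] L Brightmore, F Mezzadri and M Y Mo, A matrix model with a singular weight and Painlevé III, *Commun. Math. Phys.* **333** (2015) 1317–1364.

[5] N G de Bruijn, The roots of trigonometric integrals, *Duke Math. J.* **17** (1950) 197–226.

[6] C M Newman, Fourier transforms with only real zeros, *Proc. Amer. Math. Soc.* **61** (1976) 245–251.

[7] B Rodgers and T Tao, The de Bruijn–Newman constant is non-negative, *Forum Math. Pi* **8** (2020) e6.

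[8] A Dobner, A new proof of Newman's conjecture and a generalization, arXiv:2005.05142.

[9] G Csordas, A Ruttan and R S Varga, The Laguerre inequalities with applications to a problem associated with the Riemann hypothesis, *Numer. Algorithms* **1** (1991) 305–329.

[10] G Csordas, W Smith and R S Varga, Lehmer pairs of zeros, the de Bruijn–Newman constant Λ, and the Riemann hypothesis, *Constr. Approx.* **10** (1994) 107–129.

[11] K Soundararajan, Extreme values of zeta and L-functions, *Math. Ann.* **342** (2008) 467–486.

[12] S Bettin, V Chandee and M Radziwiłł, The mean square of the product of the Riemann zeta function with Dirichlet polynomials, *J. Reine Angew. Math.* **729** (2017) 51–79; arXiv:1411.7764.

[13] K Pratt and N Robles, Perturbed moments and a longer mollifier for critical zeros of ζ, *Res. Number Theory* **4** (2018) article 9.

[14] E C Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd edn, Oxford University Press, 1986.

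[15] L H Loomis, A note on the Hilbert transform, *Bull. Amer. Math. Soc.* **52** (1946) 1082–1086.

[16] W Duke, J Friedlander and H Iwaniec, Bilinear forms with Kloosterman fractions, *Invent. Math.* **128** (1997) 23–43.

[17] S Bettin, H M Bui, X Li and M Radziwiłł, A quadratic divisor problem and moments of the Riemann zeta-function, *J. Eur. Math. Soc.* **22** (2020) 3953–3980; arXiv:1609.02539.

[18] C P Hughes and M P Young, The twisted fourth moment of the Riemann zeta function, *J. Reine Angew. Math.* **641** (2010) 203–236.
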